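\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The cost of scheduling arms separately in PAC bandit problems with relative precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection, with probability $1-\lambda$, of an arm whose mean is optimal up to a relative error $\tau$. An algorithm is called separable if it always samples the arm of largest index, each index being computed from the samples and private randomness of that arm alone. Its stopping rule is arbitrary. Examples are the naive algorithm of Billaud-Friess, Macherey, Nouy and Prieur, uniform sampling, and UCB rules that do not use the elapsed time.

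We consider $K$ unit-variance Gaussian arms with means in $[-1,1]$ and an optimal mean at least $1/\rho$ in absolute value, where $\rho\ge10$, $\tau\le1/2$ and $\lambda\le1/10$. We prove that the mean complexity of every separable PAC algorithm exceeds the usual gap complexity, on some instance, by a factor of order at least $\min\{K,\tau^{-2},\log(\rho/\tau)\}$. A refined form of this bound is attained up to a constant when $\lambda\le 1/(K\log(\rho/\tau))$, and always up to a factor $O(\Lambda)$, where $\Lambda=\log(K/\lambda)+\log\log(\rho/\tau)$. A non-separable algorithm exceeds the gap complexity by a factor $O(\Lambda)$ only. We also show that the adaptive algorithm of the same authors has unbounded mean complexity on three-armed instances of bounded gap complexity.
\end{abstract}

\section{Introduction}

Let $Z(1),\dots,Z(K)$ be random variables, or arms, with unknown means $\mu_1,\dots,\mu_K$, and let $\mu^\star=\max_i\mu_i$. We look for an arm $\hat\xi$ such that
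\begin{equation}\label{eq:pac}
\Prob\left(\mu^\star-\mu_{\hat\xi}\le\tau|\mu^\star|\right)\ge1-\lambda .
\end{equation}
When samples are costly, the quantity to minimize is the mean complexity $\E[\M]$, where $\M$ is the total number of samples.

Billaud-Friess, Macherey, Nouy and Prieur \cite{BMNP} give two algorithms for this probably approximately correct (PAC) problem. Their naive algorithm estimates every mean on its own, and it wastes samples on arms whose mean is close to zero. Their adaptive algorithm compares the confidence intervals of different arms. In their first experiment it needs about $10^5$ times fewer samples than either the naive algorithm or a UCB-V rule. They leave its complexity analysis open.

The two slow methods share one feature: the priority of an arm depends on its own samples only. We call such algorithms \emph{separable}, and we ask how far they can be improved by better priorities and better stopping rules. The class contains methods that are very good by other criteria. For instance, lil'UCB \cite{lil} has a nearly optimal complexity with high probability, and the decoupled UCB rules of \cite{LFH} have optimal order in $K$ for fixed-budget selection with an indifference zone.

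In absolute precision, the complexity is governed by a sum $H$ of inverse squared gaps \cite{EMM,MT}, and LUCB has mean complexity $O(H\log(H/\lambda))$ \cite{LUCB}. Multiplicative tolerances are studied in \cite{Mason,JDK}. Three kinds of negative results are close to our question. A fixed equal allocation can lose a factor $K$ \cite{JMNB}. Successive Elimination and a version of KL-LUCB may never stop after underestimating the best arm \cite{brake}. Closest to us, Gore and Kalyanakrishnan \cite{GK} show that index policies which use only local information cannot have polylogarithmic \emph{regret}. Their proof embeds a two-armed instance in a three-armed one. Their conclusion does not transfer to \eqref{eq:pac}: uniform sampling has linear regret, yet it is nearly optimal for \eqref{eq:pac} when $K$ is bounded. To our knowledge, no PAC complexity lower bound specific to the whole separable class was known.

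We prove such a bound for unit-variance Gaussian arms with means in $[-1,1]$, when $\tau\le1/2$ and $\lambda\le1/10$. For $\rho\ge10$, let $R(\rho)$ be the supremum of $\E[\M]/H$ over the instances with $|\mu^\star|\ge1/\rho$, and let $\kappa=\min(K,\tau^{-2})$. Every separable PAC algorithm satisfies
\begin{equation}\label{eq:main}
R(\rho)\ \ge\ c\,\kappa\log\frac{K}{\kappa\lambda}
\qquad\text{or}\qquad
R(10)\ \ge\ c\log\frac{\rho}{\tau\lambda},
\end{equation}
where $c>0$ is an absolute constant. Up to logarithms, $K$ is the loss of uniform sampling, $\tau^{-2}$ is that of a corrected naive algorithm, and $\log(\rho/\tau)$ is that of a UCB rule tuned to $\rho$. So the best of these three rules is nearly optimal in the whole class. In several regimes it is optimal up to a constant.

The loss can be polynomial. Take $\tau=K^{-1/2}$ and $\lambda=1/10$, and consider a separable algorithm that is PAC whenever $\mu^\star\ne0$. If $R(10)=O(\log K)$, then by \eqref{eq:main} it loses a factor of order $K$ on an instance with $|\mu^\star|\ge K^{-O(1)}$. A non-separable algorithm loses only $O(\log K)$ on all such instances.

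The last step of our proof freezes an underestimated best arm while the other arms play a harder instance, as in \cite{brake,GK}. The new step shows that efficiency forces this freeze to be long, whatever the indices and the stopping rule. It uses a chain of instances whose means approach zero from below, where a relative tolerance demands an ever finer resolution.

Section \ref{sec:sep} defines separable algorithms and describes the order of their draws. Section \ref{sec:lower} proves \eqref{eq:main}, and a weaker version for indices that share a random seed. Section \ref{sec:upper} gives the upper bounds. Section \ref{sec:test} treats the adaptive algorithm of \cite{BMNP}. Standard lemmas are proved in the appendix.

\section{Separable algorithms in relative precision}\label{sec:sep}

Throughout, $K\ge2$, $0<\tau\le1/2$, $0<\lambda\le1/10$ and $\rho\ge10$. The letters $c,C$ denote positive absolute constants, and $\avg$ is a uniform average over a finite set.

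\subsection{Complexity measure}

An instance is a vector $\mu\in[-1,1]^K$. Under $\Prob_\mu$ the samples $Z_{i,m}$, $m\ge1$, are independent with law $\mathcal N(\mu_i,1)$. We write $\overline Z_{i,m}$ for the mean of the first $m$ samples of arm $i$. An algorithm draws $N_i$ samples of arm $i$, and $\M=\sum_iN_i$.

Arm $i$ is \emph{acceptable} if $\mu^\star-\mu_i\le\tau|\mu^\star|$. An algorithm \emph{errs} if it stops and returns an unacceptable arm. It is PAC on a set of instances if it errs with probability at most $\lambda$ on each of them. Termination is accounted for through $\E_\mu[\M]$. For $\mu^\star\neq0$ we set
\[
\Delta_i=\Big|\mu_i-\max_{k\ne i}\mu_k\Big|,\qquad
w_i=\max(\Delta_i,\tau|\mu^\star|),\qquad
H(\mu)=\sum_{i=1}^Kw_i^{-2}.
\]
This is the usual gap complexity at the tolerance $\tau|\mu^\star|$. The \emph{overhead} of an algorithm is
\[
R(\rho)=\sup_{\mu\in\I_\rho}\frac{\E_\mu[\M]}{H(\mu)},
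\qquad \I_\rho=\{\mu\in[-1,1]^K:\ |\mu^\star|\ge1/\rho\}.
\]
We also use the notation
\[
\kappa=\min(K,\tau^{-2}),\qquad Q=\kappa\log\frac{K}{\kappa\lambda},\qquad
\Lambda=\log\frac K\lambda+\log\log\frac\rho\tau .
\]

\subsection{Separable sampling rules}

Let $U_1,\dots,U_K$ be independent seeds, independent of the samples. After $m\ge0$ samples, arm $i$ has an index $I_i(m)\in[-\infty,\infty]$, which is a measurable function of $(U_i,Z_{i,1},\dots,Z_{i,m})$. This function may depend on $i,m,K,\tau,\lambda$ and $\rho$. An algorithm is \emph{separable} if it always draws the arm of largest current index, with ties going to the smallest label. Its stopping and selection rules may use all the samples drawn, all the seeds and further randomness.

The naive algorithm of \cite{BMNP} gives an arm the index $1$ until its estimate is finished, and $0$ afterwards. In the UCB-V rule of \cite[Section 4]{BMNP}, the index is the upper end of the confidence interval. Uniform sampling has $I_i(m)=-m$.

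As in the theory of Gittins indices \cite{Weber}, the order of the draws is described by running extrema. We order $[-\infty,\infty]\times\{1,\dots,K\}$ lexicographically. The \emph{date} of the $n$-th sample of arm $i$, whether or not it is ever drawn, is
\[
T_i(n)=\max_{0\le m<n}\big(-I_i(m),\,i\big).
\]
It is nondecreasing in $n$. Dates of different arms are independent, and the law of $T_i(n)$ depends on $\mu$ only through $\mu_i$. We write $\Prob_a$ for this law when $\mu_i=a$.

\begin{lemma}\label{lem:dates}
(i) If at least $s$ samples have date at most $t$, then the first $s$ draws of the sampling rule have date at most $t$.

(ii) Let $F(t)=\avg_i\Prob_a(T_i(n)\le t)$. There is a least $t$ such that $F(t)\ge1/2$, and it satisfies $F(t)\le1/2+1/K$.
\end{lemma}

\begin{proof}
(i) Suppose that the $n$-th sample of arm $i$ is drawn while the $n'$-th sample of arm $k$ is still undrawn. We claim that $T_i(n)\le T_k(n')$. This is clear if $k=i$. Otherwise, write $T_i(n)=(-I_i(m),i)$ with $m<n$. When sample $m+1$ of arm $i$ was drawn, arm $k$ had some number $m'<n'$ of samples, and so $(-I_i(m),i)<(-I_k(m'),k)\le T_k(n')$. This proves the claim. Hence a draw of date greater than $t$ is preceded by all the samples of date at most $t$.

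(ii) By right continuity there is a least $x\in[-\infty,\infty]$ with $F(x,K)\ge1/2$. Take the least $k$ with $F(x,k)\ge1/2$, and set $t=(x,k)$. Then $\avg_i\Prob_a(T_i(n)<t)\le1/2$, and only arm $k$ can have date exactly $t$.
\end{proof}

\section{Lower bound for separable algorithms}\label{sec:lower}

\subsection{A chain of instances}

In this subsection $K\ge200$. We set
\[
\theta=\max\big(2\tau,\sqrt{32/K}\big),\qquad q=\lfloor\theta^2K/16\rfloor,\qquad
\alpha=\min(\lambda,1/q),\qquad b=\log(1/\alpha).
\]
Then $\theta\le1$, $q\ge2$ and $2q\le K/8$. We fix a partition of the arms into groups of sizes between $q$ and $2q$. For $j\ge0$ we set
\[
\delta_j=2^{-j-2},\qquad a_j=-1/\rho-\delta_j,\qquad \eta_j=\theta\delta_j .
\]
Let $J$ be the largest integer with $\eta_J>2\tau/\rho$. Since $\theta\ge2\tau$ and $\rho\ge10$, we have
\begin{equation}\label{eq:levels}
1\le J\le\log_2(\rho/\tau),\qquad \eta_J\le4\tau/\rho,\qquad
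\tau|a_j|<\eta_j\le\delta_j=a_j-a_{j-1}\quad(1\le j\le J).
\end{equation}
For $1\le j\le J$ and arms $i\ne k$ we define the following instances.
\begin{itemize}
\item In $\mu^{j,i}$, arm $i$ has mean $a_j$, the other arms of its group have mean $a_j-\eta_j$, and all remaining arms have mean $a_{j-1}$.
\item $\tilde\mu^{j,i}$ is obtained from $\mu^{j,i}$ by lowering arm $i$ to $a_j-3\eta_j$.
\item In $\nu^i$, arm $i$ has mean $a_0$ and all other arms have mean $a_J$.
\item $\nu^{i,k}$ is obtained from $\nu^i$ by raising arm $k$ to $a_J+\eta_J$.
\item $\pi^i$ is obtained from $\nu^i$ by raising arm $i$ to $1$.
\end{itemize}
They all belong to $\I_\rho$, and $\mu^{1,i}$ and $\pi^i$ belong to $\I_{10}$. By \eqref{eq:levels}, the only acceptable arm is $i$ in $\mu^{j,i}$ and $k$ in $\nu^{i,k}$. In $\tilde\mu^{j,i}$ arm $i$ is unacceptable, because $2\eta_j>\tau(|a_j|+\eta_j)$. Finally,
\begin{equation}\label{eq:H}
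H(\mu^{j,i})\le\frac{2q}{\eta_j^2}+\frac K{\delta_j^2}\le\frac{2K}{\delta_j^2},
\qquad H(\pi^i)\le K .
\end{equation}

The instances $\pi^i$ are easy, since one arm has mean $1$ and the others are near zero. The next result says that a separable algorithm which is efficient along the chain wastes samples on these near-zero arms, as the naive algorithm does.

\begin{proposition}\label{prop:chain}
Let $n_0\ge1$ be an integer and let $n_j=\lceil b/(90\eta_j^2)\rceil$ for $1\le j\le J$. Consider a separable algorithm whose average error probability is at most $\lambda$ on each of the $2J+1$ families $(\mu^{j,i})_i$, $(\tilde\mu^{j,i})_i$ and $(\nu^{i,k})_{i\ne k}$. Assume that
\begin{equation}\label{eq:cost}
\avg_i\E_{\mu^{j,i}}[\M]\le Kn_{j-1}/150\qquad(1\le j\le J).
\end{equation}
Then
\[
\avg_i\E_{\pi^i}[\M]\ \ge\ \frac{K}{2\cdot10^6}\,\frac{\rho^2}{\tau^2}\,e^{-2n_0}.
\]
\end{proposition}

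\begin{proof}
For $0\le j\le J$, let $F_j(t)=\avg_i\Prob_{a_j}(T_i(n_j)\le t)$, and let $t_j$ be the least $t$ with $F_j(t)\ge1/2$. Let $A_j$ be the event that at least $Kn_j/4$ samples have date at most $t_j$.

Suppose that all arms outside a set of size at most $K/8$ have mean $a_j$. The number of these arms $k$ with $T_k(n_j)\le t_j$ is a sum of independent Bernoulli variables, with expectation at least $3K/8$. The event $A_j$ holds if this number is at least $K/4$. For such an instance, Hoeffding's inequality therefore gives
\begin{equation}\label{eq:Aj}
\Prob(A_j^c)\le e^{-K/32}\le0.01 .
\end{equation}

\emph{Step 1: in $\mu^{j,i}$, arm $i$ is seldom returned with fewer than $n_j$ samples.}
Fix $1\le j\le J$ and let $E_i=\{\M<\infty,\ \hat\xi=i,\ N_i<n_j\}$. We compare $\mu^{j,i}$ with a reference instance.

If $\alpha=\lambda$, the reference is $\tilde\mu^{j,i}$, in which $E_i$ is an error. Otherwise $\alpha=1/q$, and the reference is obtained by lowering arm $i$ to $a_j-\eta_j$. This instance depends only on the group of $i$. The events $E_i$ are disjoint, and there are at most $K/q$ groups.

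In both cases the reference probabilities of the $E_i$ have average at most $\alpha$. The mean of arm $i$ has moved by at most $3\eta_j$, and $9\eta_j^2(n_j-1)\le b/10$. Lemma \ref{lem:change} gives
\begin{equation}\label{eq:Ei}
\avg_i\Prob_{\mu^{j,i}}(E_i)\le\big(\alpha e^{b/10}\big)^{1/2}=\alpha^{0.45}\le0.355 .
\end{equation}

\emph{Step 2: $t_j\le t_{j-1}$.}
Under $\Prob_{\mu^{j,i}}$, consider the event that
\[
\M\le Kn_{j-1}/4,\qquad A_{j-1}\text{ holds},\qquad\text{the algorithm does not err},\qquad E_i\text{ fails}.
\]
By Markov's inequality, \eqref{eq:cost}, \eqref{eq:Aj} and \eqref{eq:Ei}, its probability averaged over $i$ is at least
\[
1-4/150-0.01-0.1-0.355>1/2 .
\]
On this event all draws have date at most $t_{j-1}$, by Lemma \ref{lem:dates}(i). Moreover $\hat\xi=i$, and hence $N_i\ge n_j$. Thus $T_i(n_j)\le t_{j-1}$. Since arm $i$ has mean $a_j$, this proves $F_j(t_{j-1})\ge1/2$, so that $t_j\le t_{j-1}$. As $j$ was arbitrary,
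\begin{equation}\label{eq:chain}
t_J\le t_0 .
\end{equation}

\emph{Step 3: the algorithm runs for a long time on $\nu^i$.}
Let $n=\lceil1/(90\eta_J^2)\rceil\le n_J$ and $s=\lfloor Kn/10\rfloor$. The event $E'_k=\{\M<\infty,\ \hat\xi\ne k,\ N_k<n\}$ is an error in $\nu^{i,k}$. By Lemma \ref{lem:change},
\[
\avg_{i\ne k}\Prob_{\nu^i}(E'_k)\le\big(\lambda e^{1/90}\big)^{1/2}\le0.32 .
\]
If $\M\le s$, at most $K/10$ arms receive $n$ samples or more. Then $E'_k$ holds for at least $0.9K-2\ge0.89K$ arms $k\neq i$. Therefore
\begin{equation}\label{eq:long}
\avg_i\Prob_{\nu^i}(\M\le s)\le0.32/0.89\le0.36 .
\end{equation}

\emph{Step 4: meanwhile arm $i$ is frozen.}
Let $W_i$ be the event that $\M>s$ and that arm $i$ receives fewer than $n_0$ of the first $s$ draws. On $A_J$ these draws have date at most $t_0$, by \eqref{eq:chain} and Lemma \ref{lem:dates}(i). Hence
\[
W_i\supset\{T_i(n_0)>t_0\}\cap A_J\cap\{\M>s\}.
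\]
Lemma \ref{lem:dates}(ii), \eqref{eq:Aj} and \eqref{eq:long} yield
\[
\avg_i\Prob_{\nu^i}(W_i)\ge1/2-1/K-0.01-0.36\ge0.1 .
\]
The event $W_i$ involves only the first $n_0-1$ samples of arm $i$, and $(1-a_0)^2\le2$. By Lemma \ref{lem:change}, $\avg_i\Prob_{\pi^i}(W_i)\ge0.01\,e^{-2n_0}$. On $W_i$, \eqref{eq:levels} gives $\M\ge Kn/10\ge K\rho^2/(14400\,\tau^2)$. The result follows.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{th:lower}
Every separable algorithm that is PAC on $\I_\rho$ satisfies
\[
R(\rho)\ge cQ\qquad\text{or}\qquad R(10)\ge c\log\frac{\rho}{\tau\lambda}.
\]
\end{theorem}

\begin{proof}
Write $R=R(\rho)$ and $R_0=R(10)$. We may assume that $R<\infty$. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:basic}
R\ge R_0\ge\log(1/\lambda)/100\ge1/50 .
\end{equation}
If $K<200$, then $Q\le C\log(1/\lambda)$ and the first inequality holds.

Let $K\ge200$. We have $\theta^{-2}\ge\kappa/32$ and $q\ge\theta^2K/32\ge K/(8\kappa)$. Hence $K/(\kappa\lambda)\le8q/\lambda\le\alpha^{-3}$, and $b/\theta^2\ge Q/96$. The first inequality therefore holds unless
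\[
R\le b/(108000\,\theta^2).
\]
In that case take $n_0=\lceil19200R_0\rceil$. By \eqref{eq:H},
\[
\E_{\mu^{1,i}}[\M]\le128KR_0\le\frac{Kn_0}{150},
\qquad
\E_{\mu^{j,i}}[\M]\le\frac{8KR}{\delta_{j-1}^2}\le\frac{Kn_{j-1}}{150}\quad(j\ge2).
\]
Proposition \ref{prop:chain} applies. Since $\E_{\pi^i}[\M]\le KR_0$, it gives
\[
2\log(\rho/\tau)\le2n_0+\log(2\cdot10^6R_0)\le CR_0,
\]
where the last step uses $R_0\ge1/50$. Together with \eqref{eq:basic}, this is the second inequality.
\end{proof}

An algorithm is \emph{separable with a common seed} if its indices may also depend on one further independent seed $U_0$, shared by all arms. A weaker bound survives when $\lambda$ is small.

\begin{theorem}\label{th:seed}
Assume that $\lambda\log_2(\rho/\tau)\le1/100$. Every separable algorithm with a common seed that is PAC on $\I_\rho$ satisfies
\[
R(\rho)\ge\frac{c\,\kappa}{\log(\rho/\tau)}\qquad\text{or}\qquad R(10)\ge c\log\frac\rho\tau .
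\]
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, which holds for every algorithm, we may assume that $K\ge200$ and $R<\infty$. Given $U_0$, the algorithm is separable. We apply Markov's inequality to its conditional averages.
\begin{itemize}
\item Each of the $2J+1$ average error probabilities exceeds $1/10$ with probability at most $10\lambda$.
\item For each $j\ge2$, the average cost on $(\mu^{j,i})_i$ exceeds $4JR\cdot2K/\delta_j^2$ with probability at most $1/(4J)$.
\item The average costs on $(\mu^{1,i})_i$ and $(\pi^i)_i$ exceed $5R_0\cdot128K$ and $5R_0K$, respectively, with probability at most $1/5$ each.
\end{itemize}
These probabilities add up to at most $30J\lambda+1/4+2/5<1$. Fix a value of $U_0$ for which none of the events occurs. We repeat the previous proof with $(1/10,\,4JR,\,5R_0)$ in place of $(\lambda,R,R_0)$. It gives $4JR\ge c\kappa$ or $5R_0\ge c\log(\rho/\tau)$.
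\end{proof}

\begin{corollary}\label{cor:polylog}
Fix $B>0$ and $p\ge1$, and let $\tau=K^{-1/2}$ and $\lambda=1/10$. For $K$ large enough, no separable algorithm is PAC and satisfies
\[
\E_\mu[\M]\le B\,H(\mu)\log^p\frac{H(\mu)}{\tau\lambda|\mu^\star|}
\]
on all instances with $\mu^\star\ne0$. For $\lambda=1/K$, this remains true with a common seed.
\end{corollary}

\begin{proof}
Here $\kappa=K$, and $H\le K^2\rho^2$ on $\I_\rho$. Choose $\log\rho=K^{1/(2p+2)}$. The bound would give $R(10)=O(\log^pK)=o(\log\rho)$ and $R(\rho)\log(\rho/\tau)=O(\sqrt K)$. This contradicts Theorem \ref{th:lower} in the first case and Theorem \ref{th:seed} in the second.
\end{proof}

\begin{remark}
No instance used above has a zero mean, so the standing assumption of \cite{BMNP} holds. The Gaussian law enters only through Lemma \ref{lem:change}. That lemma also holds for variables with values in $\{-2,2\}$, because the $\chi^2$ divergence between means $a,a'\in[-1,1]$ is then $(a-a')^2/(4-a'^2)\le(a-a')^2$. The lower bounds thus hold for bounded variables too.
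\end{remark}

\begin{remark}
Costs are bounded only on instances where $w_i=\Delta_i$ for all $i$. Hence Corollary \ref{cor:polylog} also excludes, for large $K$, a mean complexity $BH_0\log^p(H_0/\lambda)$ in exact best-arm identification, where $H_0=\sum_i\Delta_i^{-2}$. The error bound at $\tilde\mu^{j,i}$, whose best arms may be tied, follows by a small perturbation, since $\Prob_\mu(\M\le n,\hat\xi=k)$ is continuous in $\mu$.
\end{remark}

\section{Algorithms with guaranteed mean complexity}\label{sec:upper}

\subsection{A common stopping rule}

A sampling rule is \emph{$D$-regular} if, for every $n\ge1$ and every realization, each arm has at least $n$ samples after $Dn$ draws. For such a rule we set
\begin{equation}\label{eq:r}
L=\log\frac{2KD^2}{\lambda},\qquad r(m)=2\sqrt{\frac{L+2\log\log_2(4m)}{m}},\qquad
n(v)=\min\{m\ge1:r(m)\le v\}.
\end{equation}
When arm $i$ has $m_i\ge1$ samples, we write $r_i=r(m_i)$ and $\beta_i^\pm=\overline Z_{i,m_i}\pm r_i$. The function $g(y)=y-\tau|y|$ is increasing and $3/2$-Lipschitz. Once every arm has been sampled, the algorithm stops and returns $i$ as soon as
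\begin{equation}\label{eq:stop}
\beta_i^-\ge g(\beta_k^+)\qquad\text{for all }k\ne i .
\end{equation}

Fix an instance with $\mu^\star\ne0$ and an optimal arm $i^\star$. Let $w=w_{i^\star}=\min_iw_i$ and $L_w=L+\log\log(16/w)$. Let $G$ be the event that $|\overline Z_{i,m}-\mu_i|\le r(m)$ for all $i$ and $m$. By Lemma \ref{lem:radius},
\begin{equation}\label{eq:G}
\Prob(G^c)\le\lambda/D^2,\qquad n(v)\le CL_w/v^2\quad\text{for }w/16\le v\le2 .
\end{equation}

\begin{lemma}\label{lem:stop}
(i) The algorithm errs with probability at most $\lambda$.

(ii) If $|\beta_k^\pm-\mu_k|\le w_k/4$ for all $k$, then $i^\star$ satisfies \eqref{eq:stop}.

(iii) If $\M\le B$ on $G$ for a constant $B$, then $\E[\M]\le B+CL_wH$.
\end{lemma}

\begin{proof}
(i) On $G$, a returned arm $i\ne i^\star$ satisfies $\mu_i\ge\beta_i^-\ge g(\beta^+_{i^\star})\ge g(\mu^\star)$, so it is acceptable.

(ii) For $k\ne i^\star$ we have $g(\mu_k)\le\min(\mu_k,g(\mu^\star))=\mu^\star-w_k$. Hence
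\[
g(\beta_k^+)\le\mu^\star-5w_k/8\le\mu^\star-w/4\le\beta^-_{i^\star}.
\]

(iii) Let $S$ be the least $n\ge n(w/8)$ such that $|\overline Z_{k,m}-\mu_k|\le w/8$ for all $k$ and all $m\ge n$. By Lemma \ref{lem:radius}, $\Prob(S>n)\le2Ke^{-nw^2/128}$ for $n\ge n(w/8)$. Thus $\E[S^2]^{1/2}\le CL_w/w^2\le CL_wH$. By (ii) and regularity, $\M\le DS$. The Cauchy--Schwarz inequality and \eqref{eq:G} give $\E[\M\mathbf 1_{G^c}]\le\E[S^2]^{1/2}$.
\end{proof}

We also use an upper confidence bound with an inflated bonus, as in \cite{lil}. Let $V_i(0)=+\infty$ and $V_i(m)=\overline Z_{i,m}+5r(m)$ for $m\ge1$.

\begin{lemma}\label{lem:ucb}
On $G$, if the algorithm has not stopped and $i$ maximizes $V_k(m_k)$ over all arms $k$, then $m_i<n(w_i/16)$.
\end{lemma}

\begin{proof}
If some arm is unsampled, then $m_i=0$. Otherwise $\mu_k+4r_k\le\mu_i+6r_i$ for all $k$. It follows that
\[
\mu^\star-\mu_i\le6r_i,\qquad \beta_k^+\le\mu_k+2r_k\le\frac{\mu_k+\mu_i}2+3r_i,\qquad\beta_i^-\ge\mu_i-2r_i .
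\]
Suppose that $r_i\le w_i/16$. If $w_i=\tau|\mu^\star|$, then for all $k$,
\[
g(\beta_k^+)\le g(\mu^\star+3r_i)\le\mu^\star-w_i+9r_i/2\le\mu^\star-8r_i\le\beta_i^- .
\]
If $w_i=\Delta_i$, then $\mu^\star-\mu_i<\Delta_i$, which forces $i=i^\star$. For $k\ne i$ we get
\[
g(\beta_k^+)\le\beta_k^+\le\mu^\star-w_i/2+3r_i\le\mu^\star-2r_i\le\beta_i^- .
\]
In both cases \eqref{eq:stop} holds, which is a contradiction.
\end{proof}

\subsection{Separable algorithms}

We combine \eqref{eq:stop} with three separable rules.
\begin{description}
\item[Uniform rule.] $I_i(m)=-m$. It is $K$-regular.
\item[Slowed naive rule.] Arm $i$ is \emph{settled} after $m\ge1$ samples if $r(m)\le\tau|\overline Z_{i,m}|/16$. We set $I_i(m)=-Km$ if it is settled, and $I_i(m)=-m$ otherwise. An arm is thus slowed down where the naive algorithm of \cite{BMNP} would retire it. A drawn arm $i$ satisfies $m_i\le Km_k$ for all $k$. So $\max_im_i\le K\min_km_k+1$ at all times, and the rule is $K^2$-regular.
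\item[Capped UCB rule.] $I_i(m)=\exp V_i(m)$ for $m<\bar n$, and $I_i(m)=-m$ for $m\ge\bar n$. Here $\bar n=\lceil X^\gamma\rceil$, where $X=K\rho/(\tau\lambda)$ and $\gamma$ is a large absolute constant. While some arm has fewer than $n$ samples, no arm has more than $\max(\bar n,n)$. So the rule is $K\bar n$-regular.
\end{description}

\begin{proposition}\label{prop:three}
These three algorithms are PAC on all instances with $\mu^\star\ne0$. Their overheads $R(\rho)$ are at most $CK\Lambda$, $C\tau^{-2}\Lambda$ and $C\log X$, respectively.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:stop}, it suffices to bound $\M$ on $G$ for $\mu\in\I_\rho$. Since $w\ge\tau/\rho$, we have $L_w\le C\Lambda$ for the first two rules and $L_w\le C\gamma\log X$ for the third. Let $n^\circ=n(w/8)\le CL_wH$.

\emph{Uniform rule.} Lemma \ref{lem:stop}(ii) gives $\M\le Kn^\circ$.

\emph{Slowed naive rule.} We have $\tau|\mu_k|\le\tau|\mu^\star|+\tau(\mu^\star-\mu_k)\le3w_k/2$. A settled arm satisfies $16r_k\le\tau(|\mu_k|+r_k)$, and hence $r_k\le\tau|\mu_k|/15\le w_k/10$. Before stopping, by Lemma \ref{lem:stop}(ii), some arm $k$ is unsampled or has $r_k>w_k/8$. This arm is unsettled and its index exceeds $-n^\circ$. So the index of the drawn arm $i$ also exceeds $-n^\circ$.

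If $i$ is settled, this means $m_i<n^\circ/K$. If $i$ is unsettled and $m_i\ge1$, then $w<8r_i$ and $\tau|\mu_i|<17r_i$. Either $w_i=w$, or $w_i=\mu^\star-\mu_i\le|\mu^\star|+|\mu_i|$. In both cases
\[
\tau w_i\le w+\tau|\mu_i|<25r_i .
\]
Thus $m_i<n(v_i)$, where $v_i=\max(w/8,\tau w_i/25)$. Using \eqref{eq:G} and $K\le4H$, we obtain
\[
\M\le\sum_i\big(n^\circ/K+1+n(v_i)\big)\le C\tau^{-2}L_wH .
\]

\emph{Capped UCB rule.} By \eqref{eq:G}, $n(w/16)\le C\gamma X^3<\bar n$ when $\gamma$ is large enough. By Lemma \ref{lem:ucb} and induction on the draws, no arm reaches the cap, and $N_i\le n(w_i/16)$ for all $i$. Hence $\M\le CL_wH$.
\end{proof}

\begin{theorem}\label{th:minimax}
Let $R_{\rm sep}(\rho)$ be the infimum of $R(\rho)$ over the separable algorithms that are PAC on $\I_\rho$. Then
\[
c\min\left\{\kappa\log\frac K{\kappa\lambda},\ \log\frac\rho{\tau\lambda}\right\}
\ \le\ R_{\rm sep}(\rho)\ \le\
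C\min\left\{\kappa\Lambda,\ \log\frac{K\rho}{\tau\lambda}\right\}.
\]
The two sides differ by a factor at most $C\Lambda$. They differ by at most an absolute constant factor in each of the following cases:
\[
\text{(a) }\lambda\le\frac1{K\log(\rho/\tau)};\qquad
\text{(b) }K\le\frac\rho\tau\le e^\kappa;\qquad
\text{(c) }\tau\ge K^{-1/3}\text{ and }K\le\rho\le e^K .
\]
\end{theorem}

\begin{proof}
The bounds follow from Theorem \ref{th:lower}, the inequality $R(\rho)\ge R(10)$ and Proposition \ref{prop:three}. Comparing them term by term gives the factor $C\Lambda$. In all three cases $\log X\le2\log(\rho/(\tau\lambda))$. In case (a), $\Lambda\le2\log(1/\lambda)$. In case (b), $\log(\rho/(\tau\lambda))\le\kappa+\log(1/\lambda)\le2Q$. In case (c), $K/\kappa\ge K^{1/3}$ and $\Lambda\le C\log(K/\lambda)$.
\end{proof}

\subsection{A non-separable algorithm}

The loss is due to separability. To reduce the overhead to $O(\Lambda)$, it is enough to let the indices depend on the parity of the total number of draws.

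\begin{proposition}\label{prop:alt}
Consider the rule that draws a least sampled arm at odd steps and a maximizer of $V_i(m_i)$ at even steps. With $D=2K$ and the stopping rule \eqref{eq:stop}, it is PAC on all instances with $\mu^\star\ne0$, and $R(\rho)\le C\Lambda$ for all $\rho\ge10$ simultaneously.
\end{proposition}

\begin{proof}
While some arm has fewer than $n$ samples, each odd step increases $\sum_i\min(m_i,n)$. So the rule is $2K$-regular. On $G$, Lemma \ref{lem:ucb} shows that arm $i$ is drawn in at most $n(w_i/16)$ even steps. Hence $\M\le1+2\sum_in(w_i/16)\le CL_wH$ on $G$, and Lemma \ref{lem:stop} concludes the proof.
\end{proof}

\section{The adaptive algorithm of \cite{BMNP}}\label{sec:test}

\subsection{A three-armed test case}

For unit-variance Gaussian arms, Algorithm 2 of \cite{BMNP} uses the intervals $\overline Z_{i,m}\pm c_m$ with $c_m=\sqrt{2\log(2/d_m)/m}$. The positive sequence $(d_m)$ satisfies $\sum_md_m\le\lambda/K$ and $\log(1/d_m)/m\to0$. The algorithm first samples every arm. It then repeatedly samples all \emph{active} arms, namely those whose upper bound is at least the largest lower bound. It stops when one arm is active, or when every active arm satisfies $c_m\le\frac\tau{2+\tau}|\overline Z_{i,m}|$.

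This algorithm is not separable, and it lets a discarded arm become active again. Nevertheless, it suffers from the failure described in \cite{brake} for Successive Elimination.

\begin{proposition}\label{prop:adaptive}
Let $K=3$ and $\mu=(1,\eta,\eta)$ with $0<\eta\le1/2$. Then $H(\mu)\le12$, while Algorithm 2 of \cite{BMNP} satisfies $\E_\mu[\M]\ge p_0/(\tau\eta)^2$, where $p_0>0$ depends only on $(d_m)$. In particular $R(10)=\infty$.
\end{proposition}

\begin{proof}
All gaps are at least $1/2$, so $H\le12$. Let $\bar c=\sup_mc_m<\infty$. Consider the event that $Z_{1,1}<-3\bar c$ and that all the intervals of arms $2$ and $3$ contain $\eta$. By independence, its probability is at least $p_0=\frac12\Prob(\mathcal N(1,1)<-3\bar c)$.

On this event the upper bound of arm $1$ is below $-2\bar c$, while the lower bound of arm $2$ stays above $-2\bar c$. After the first iteration the active set is therefore always $\{2,3\}$. Stopping requires $c_m\le\frac\tau{2+\tau}(\eta+c_m)$, that is, $c_m\le\tau\eta/2$. Since $c_m^2\ge1/m$, this forces $m\ge4/(\tau\eta)^2$.
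\end{proof}

\subsection{Summary}

Proposition \ref{prop:adaptive} shows that the analysis left open in \cite{BMNP} cannot produce a bound on the mean complexity in terms of $H$, $K$, $\tau$, $\lambda$ and $\mu^\star$ alone. The algorithm of Proposition \ref{prop:alt} has such a bound. For the naive algorithm and the UCB-V rule, Theorem \ref{th:minimax} gives the limit of any improvement that keeps them separable.

These results concern orders of magnitude, since our constants $c$ and $p_0$ are very small. Outside cases (a)--(c), a gap of at most $C\Lambda$ remains in Theorem \ref{th:minimax}. We have not determined the optimal overhead with a common seed.

\appendix

\section{Intermediate results}

\begin{lemma}\label{lem:change}
Let $\mu$ and $\mu'$ differ only at arm $i$, by at most $d$. Let $E$ be an event determined by the first $n$ samples of arm $i$, the samples of the other arms and the randomness of the algorithm. Then
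\[
\Prob_\mu(E)^2\le e^{nd^2}\,\Prob_{\mu'}(E).
\]
For a finite family of such triples $(\mu,\mu',E)$ with the same $n$ and $d$, the inequality also holds between the averaged probabilities.
\end{lemma}

\begin{proof}
The likelihood ratio $Y$ of these $n$ samples satisfies $\E_{\mu'}[Y^2]\le e^{nd^2}$ and $\Prob_\mu(E)=\E_{\mu'}[Y\mathbf 1_E]$. The first claim follows from the Cauchy--Schwarz inequality, and the second from the convexity of the square.
\end{proof}

\begin{lemma}\label{lem:basic}
Every algorithm that is PAC on $\I_{10}$ satisfies $R(10)\ge\log(1/\lambda)/100$.
\end{lemma}

\begin{proof}
Let $\mu=(1/4,-1/4,\dots,-1/4)$. Then $H=4K$ and only arm $1$ is acceptable. We may assume that $\E_\mu[\M]<\infty$. Let $n=\lceil\log(1/\lambda)/4\rceil$ and $k\ge2$. Raising $\mu_k$ to $1$ makes arm $1$ unacceptable. By Lemma \ref{lem:change},
\[
\Prob_\mu(\M<\infty,\ \hat\xi=1,\ N_k<n)\le\big(\lambda e^{2(n-1)}\big)^{1/2}\le\lambda^{1/4}\le0.57 .
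\]
Hence $\Prob_\mu(N_k\ge n)\ge0.33$, and $\E_\mu[\M]\ge0.33(K-1)n\ge K\log(1/\lambda)/25$.
\end{proof}

\begin{lemma}\label{lem:radius}
Let $L\ge1$, and define $r(\cdot)$ and $n(\cdot)$ from $L$ as in \eqref{eq:r}. Then $r$ is decreasing, and for every arm $i$, every $n\ge1$ and every $v>0$,
\[
\Prob\big(\exists m:\ |\overline Z_{i,m}-\mu_i|>r(m)\big)\le2e^{-L},\qquad
\Prob\big(\exists m\ge n:\ |\overline Z_{i,m}-\mu_i|>v\big)\le2e^{-nv^2/2}.
\]
If $0<w\le2$ and $w/16\le v\le2$, then $n(v)\le CL_w/v^2$, where $L_w=L+\log\log(16/w)$.
\end{lemma}

\begin{proof}
The derivative of $L+2\log\log_2(4m)$ with respect to $\log m$ is $2/\log(4m)$, which is less than the function itself. So $r$ is decreasing.

Let $S_m=m(\overline Z_{i,m}-\mu_i)$. For every real $x$, $\exp(xS_m-mx^2/2)$ is a martingale. The maximal inequality gives, for $s\ge0$ and $y>0$,
\[
\Prob\Big(\max_{m\le2^{s+1}}|S_m|>\sqrt{2^{s+2}y}\Big)\le2e^{-y}.
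\]
Take $y=L+2\log(s+2)$. Then $mr(m)\ge\sqrt{2^{s+2}y}$ for $m\ge2^s$, and summing over $s$ proves the first bound. If $\pm S_m>mv$ for some $m\ge n$, the martingale with $x=\pm v$ exceeds $e^{nv^2/2}$. The maximal inequality then gives the second bound.

Finally, let $A\ge4$ and $m=\lceil AL_w/v^2\rceil\le2AL_w/v^2$. Then $4m\le8AL_w(16/w)^2$, so $\log\log_2(4m)\le C(L_w+\log A)$. Thus $r(m)^2\le Cv^2(1+\log A)/A$, which is at most $v^2$ when $A$ is a large absolute constant.
\end{proof}

\end{document}
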